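# STATISTICAL HEURISTIC SEARCH WITHOUT INDEPENDENT ERRORS: RANDOM STARTS IN TREES AND HYPERBOLIC GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Zhang [1] treat search as sampling, and penalize the subtrees that a test rejects instead of pruning them. Their polynomial bounds rest on a statistical hypothesis about the heuristic values. We show that for a random start this hypothesis can be replaced by accuracy on test instances.

Let the search space be an undirected tree with degrees between 3 and a constant, and let the start be N random moves away from the goal. Let h be any fixed function that is within σ of the true distance on a fraction α of random nodes at distances N to 2N. A new weighted algorithm, WPS, solves a fraction α−ε of the starts at cost N² ln N · exp(O(σ²/ε⁴)).

In a uniform tree this is nearly optimal. For σ between a large constant and a small multiple of √N, every algorithm needs cost of order N² exp(Ω(σ²))/ln³N on some such h, even if α ≥ 0.99. So polynomial cost can be guaranteed there exactly when σ = O(√(ln N)). Under a bound on the mean squared error, a similar upper bound holds in Cayley graphs of non-elementary hyperbolic groups.

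## INTRODUCTION

The effect of heuristic error on search has been studied mainly under two assumptions. One bounds the error at every node [2]. The other makes the errors random and independent. The mean cost of A* is then exponential in the typical error [3, 4], and recent work on greedy search [5] and on faulty advice [6] also assumes independence. Algorithm WSA of [1] escapes the exponential cost by testing subtrees, under the hypothesis that their statistics are valid samples for Wald's test.

An actual heuristic is a fixed function whose errors may be dependent and, at many nodes, very large. What can be measured is its accuracy on random scrambles of the goal, which are also the states on which heuristics are trained [7]. We ask what this measurement guarantees.

Three lines of work come closest.

- The distribution of the values of a consistent heuristic predicts the cost of IDA* [8]. It does not say what the best algorithm can do.
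- Search with arbitrary predictions has been bounded by the total number or size of the errors [9, 10]. These totals are exponential if one node in a hundred is wrong.
- The backtracking sampler of [11] tolerates average-case errors. It needs a bound, at each depth, on the mean ratio between estimated and true values, which excludes a constant fraction of arbitrary values.

We know of no earlier polynomial guarantee from test accuracy alone. Here we give one, together with a nearly matching lower bound.

Several tools are borrowed. Penalizing in place of pruning comes from [1], random backtracking from [12, 13], and the comparison of distributions through mean feature vectors from [14]. The comparison with an ideal process resembles that of [15], and the lower bound uses a planted-path likelihood ratio as in [16].

## A WEIGHTED PROBING METHOD

The search space is an undirected graph with a goal g and with degrees between 3 and Δ. A heuristic is any real function h on the nodes. An algorithm pays one unit to visit a neighbor of a visited node. It then learns that node's degree, its value of h, and whether it is the goal.

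A *scramble* $X_0=g,X_1,X_2,\dots$ makes uniformly random moves, never undoing the previous one. The start is $s=X_N$, where $N\ge2$. For an integer $\sigma\ge1$, the *accuracy* of h is

$$\alpha=\frac1N\sum_{n=N}^{2N-1}\Pr\big(|h(X_n)-n|\le\sigma\big).$$

In a tree, n is the true distance from $X_n$ to the goal. Nothing is assumed about the remaining values, including those at nodes closer to the goal than s.

Root the tree at g, and consider the histogram of errors at levels N to 2N below a node. Along a scramble these histograms form a bounded martingale. So the expected number of moves at which the histogram changes noticeably is bounded independently of N. At the other moves, the histograms of h seen from neighboring nodes are nearly shifted copies of each other. The direction of the shift points to the goal, even if most of the values are meaningless.

The algorithm estimates these histograms by deep random probes and accepts one neighbor. Each rejected neighbor keeps a small positive weight. A misleading test then lowers the chance of success by a constant factor, and the number of such tests does not grow with N. We call the result weighted probing search, WPS.

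## THE COMPLEXITY OF WPS

The proofs are in the Appendix.

**Theorem 1:** Assume the degrees lie between 3 and Δ, and let $0<\varepsilon<1$. For every heuristic of accuracy α, WPS finds the goal from $X_N$ with probability at least $\alpha-\varepsilon$, at cost at most

$$N^2\ln N\cdot\exp(C\sigma^2/\varepsilon^4).$$

Here C depends only on Δ. The algorithm is given N, σ, ε and Δ.

Let $T_m$, $m\ge2$, be the uniform tree in which each node has m+1 neighbors. For the lower bounds, neighbors are listed in random order, and a visit reveals nothing beyond what was stated above.

The fraction α cannot be improved. In $T_m$, let h be exact below a fraction α of the nodes at level $\lfloor N/2\rfloor$ and zero elsewhere. From any other start the search is blind for N/2 levels. This is also why we bound the cost for a fraction of the starts and not the mean cost.

Both the factor $N^2$ and the exponent $\sigma^2$ are necessary.

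**Theorem 2:** For $m\ge2$ and $0<\delta<1$ there are $c,\sigma_0>0$ with the following property. Let $\sigma_0\le\sigma\le c\sqrt N$. For every randomized algorithm of cost at most

$$cN^2e^{c\sigma^2}/\ln^3N$$

there is a heuristic on $T_m$ of accuracy at least $1-\delta$ for which the algorithm finds the goal from $X_N$ with probability at most δ.

Consider the least cost that guarantees success probability 0.9 in $T_m$ for all heuristics of accuracy 0.99. In the range of Theorem 2 it is $N^2e^{\Theta(\sigma^2)}$, up to powers of $\ln N$. Since it increases with σ, **it is polynomial if and only if $\sigma=O(\sqrt{\ln N})$.**

It was argued in [1] that weights applied to all nodes alike have limited power. The next theorem gives this a precise form in our setting. It covers A*, weighted A* and greedy search.

**Theorem 3:** For $N\ge4$ there is an admissible heuristic on $T_m$, exact on all but a fraction $O(1/N)$ of every level, with the following property. Take any best-first search that evaluates a node by a function of the values of h along the path to it, and breaks ties by independent random keys. With probability at least 1/6, it expands at least $m^{\lfloor N/4\rfloor}/4$ nodes before selecting the goal.

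Theorem 1 allows cycles, but it asks h to estimate the length of the scramble, which may be impossible when short cycles abound. The last theorem treats a class of graphs with cycles, using the true distance $|v|$ from v to g.

**Theorem 4:** Assume the search space is a Cayley graph G of a non-elementary hyperbolic group. Let $Y_n$ be the simple random walk from g. Suppose $\mathbb E(h(Y_n)-|Y_n|)^2\le\sigma^2$ for every n, where $\sigma\ge1$. For $0<\varepsilon<1$, a variant of WPS finds the goal from $Y_N$ with probability at least $1-\varepsilon$, at cost at most $N^5\exp(C\sigma^2/\varepsilon)$. Here C depends only on G.

## ALGORITHM WPS

For real y, define the finitely supported vector $\Phi(y)\in\ell^2(\mathbb Z)$ by

$$\Phi(y)_j=\max(0,\,2\sigma-|j-y|)\big/\sqrt{8\sigma^3}.$$

The numerators are at most $2\sigma$ and sum to $4\sigma^2$, so $\|\Phi(y)\|\le1$. Let U be the coordinate shift for which $\Phi(y+1)=U\Phi(y)$. Put

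$$\tau=\varepsilon/3,\qquad \rho=\frac{\tau^{3/2}}{700\,\sigma},\qquad \eta=\frac1{4\Delta^3},\qquad K=\big\lceil8\rho^{-2}\ln(12\Delta^2N)\big\rceil.$$

The following is run until the budget in Theorem 1 is spent.

(1) Begin a trial. Set $v=s$ and create an empty list of moves, PATH.

(2) LOOP: If v is the goal, exit with PATH. If the trial has made 3N moves, go to (1). Otherwise let t be the length of PATH.

(3) For each w equal or adjacent to v, and each neighbor x of w, make K independent probes. A probe draws j uniformly from $\{t,\dots,t+N-1\}$ and extends the move $w\to x$ by j scramble moves. If it ends at z, it returns $\Phi(h(z)-j)$. Let $H(w,x)$ be the mean of the K results.

(4) For each such w, find the closest pair among the vectors $H(w,x)$. Let $S(w)$ be one of the two.

(5) Accept the neighbor w of v that minimizes $\|US(w)-S(v)\|$.

(6) With probability $1-\eta$ move to the accepted neighbor, and otherwise to a uniformly random neighbor. If this undoes the last move of PATH, delete that move; otherwise append the new one. Go LOOP.

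## CONCLUSIONS

In a tree with a random start, statistical search needs no independence among the errors. The start and the probes supply the randomness. Within the cost of Theorem 1, the fraction of instances that can be solved is essentially the fraction of test nodes that the heuristic evaluates well.

The weight has the same role as in [1]. At $\eta=0$ the algorithm trusts every test, and at $\eta=1$ it is a blind walk.

The constants are large, and accuracy is needed on scrambles at least as long as the instance. We have not determined the best dependence on ε, or the best power of N in Theorem 4. Guarantees from true-distance accuracy in non-hyperbolic spaces remain open.

## APPENDIX

### The proof of Theorem 1:

Replace the graph by the tree of all scrambles, rooted at g, and give each scramble the value of h at its endpoint. WPS acts identically on this tree, except that in the graph it may meet the goal sooner. Write $|z|$ for the level of z. The number t in step (2) is the tree distance from s to v.

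**1. Two martingales.** For a node z, take a scramble conditioned to pass through z and an independent uniform $n\in\{N,\dots,2N-1\}$. Put $e_z=h(X_n)-n$ and

$$A(z)=\Pr(|e_z|\le\sigma),\qquad F(z)=\mathbb E\,\Phi(e_z).$$

Both $A(X_\ell)$ and $F(X_\ell)$ are martingales, and $A(g)=\alpha$. Apply Doob's inequality to $1-A$. With probability at least $\alpha-\tau$,

$$A(b)\ge\tau\quad\text{for every }b\text{ on the path from }g\text{ to }s.\tag{1}$$

Let $\pi(z)$ be the probability that a scramble passes through z. Let $D(z)=\|F(z)-F(\text{parent of }z)\|^2$, with $D(g)=0$. Martingale increments are orthogonal, so

$$\sum_z\pi(z)D(z)\le1.\tag{2}$$

**2. A shift is visible.** Suppose $A(b)\ge\tau$, and let $f=\sqrt{8\sigma^3}\,F(b)$. The entries of f are nonnegative and sum to $4\sigma^2$, and $f_0\ge\tau\sigma$. Put $L=\lceil8\sigma/\tau\rceil\le9\sigma/\tau$. One of $f_2,f_4,\dots,f_{2L}$ is at most $\tau\sigma/2$. By Cauchy–Schwarz, $\|U^2f-f\|^2\ge\tau^2\sigma^2/(4L)\ge\tau^3\sigma/36$. Hence

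$$\|U^2F(b)-F(b)\|\ge\frac{\tau^{3/2}}{17\sigma}\ge40\rho.\tag{3}$$

**3. The test works at good nodes.** For a node v, let b be the last common ancestor of v and s, and let $i=|v|-|b|$. Call v *good* if

- $4(i+1)\le\rho N$, and
- $\|F(x)-F(b)\|\le\rho$ for all x within distance $i+2$ of b.

Otherwise call it *bad*. Assume (1), and let $v\ne g$ be good.

The distance from $H(w,x)$ to its expectation has mean at most $K^{-1/2}\le\rho/2$. Changing one probe changes it by at most $2/K$. By McDiarmid's inequality it exceeds ρ with probability at most $e^{-K\rho^2/8}$. So with probability at least $1-1/(6N)$, all the vectors in step (3) are within ρ of their expectations. Suppose they are.

If x is a child of w, a probe is a continued scramble. Hence $\mathbb EH(w,x)=U^{|x|}\tilde F(x)$, where $\tilde F$ is defined like F but with the range of n starting at $|x|+t$. We have $|v|+t=N+2i$ and $|v|\le|x|\le|v|+2$. The range has therefore moved by at most $2i+2$, and $\|\tilde F(x)-F(x)\|\le4(i+1)/N\le\rho$. Thus

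$$\|H(w,x)-U^{|w|+1}F(b)\|\le3\rho.$$

The node w has at least two children and at most one parent. So the closest pair in step (4) is at distance at most $6\rho$ and includes a child's vector. It follows that $S(w)$ is within $9\rho$ of $U^{|w|+1}F(b)$.

The quantity in step (5) is then at most $18\rho$ for the parent of v. By (3) it is at least $22\rho$ for each child. So the parent is accepted.

**4. An ideal walk meets few bad nodes.** Consider the walk from s that always accepts the parent, performs step (6), and stops at g. Its expected duration is at most $N/(1-2\eta)$. Let $V(v)$ be the expected number of moves it makes from v, so that $V(g)=0$.

Let u be the parent of v. The moves $v\to u$ outnumber the moves $u\to v$ by one if v is on the solution path, and equal them otherwise. Hence

$$(1-\eta)V(v)\le\eta V(u)+\mathbf 1[v\text{ is on the path}].$$

By induction from g, $V(v)\le2(2\eta)^i$.

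At most $\Delta^i$ nodes have given b and i. Write $B(b,r)$ for the ball of radius r about b. The indicator that such a node is bad is at most

$$\frac{4(i+1)}{\rho N}+\frac{(i+2)^2}{\rho^2}\sum_{z\in B(b,\,i+2)}D(z).$$

Across an edge π changes by a factor of at most Δ, and $|B(z,r)|\le2\Delta^r$. Averaging over s and using (2),

$$\mathbb E\sum_{b\text{ on the path}}\ \sum_{z\in B(b,r)}D(z)\le\sum_zD(z)\sum_{b\in B(z,r)}\pi(b)\le2\Delta^{2r}.$$

So the expected number of moves from bad nodes, averaged over s, is at most

$$\sum_{i\ge0}2(2\eta\Delta)^i\left(\frac{8(i+1)}\rho+\frac{2(i+2)^2\Delta^{2i+4}}{\rho^2}\right)\le\frac{C_0}{\rho^2}.$$

The series converges because $2\eta\Delta^3=1/2$, and $C_0$ depends only on Δ.

**5. Comparison.** With probability at least $\alpha-2\tau$, the start satisfies (1) and its own expected number of bad moves is at most $C_0/(\tau\rho^2)$. Fix such a start and put $\beta=4C_0/(\tau\rho^2)=O(\sigma^2/\varepsilon^4)$. By Markov's inequality, with probability at least 1/4 the ideal walk reaches g within 3N moves, at most β of them from bad nodes.

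At a good node, each move of WPS has at least $1-1/(6N)$ times its ideal probability. At a bad node, each move has probability at least $\eta/\Delta$. Summing over the trajectories just described, one trial succeeds with probability at least

$$\tfrac14\big(1-\tfrac1{6N}\big)^{3N}(\eta/\Delta)^\beta\ge\tfrac18(\eta/\Delta)^\beta.$$

Thus $\lceil8(\Delta/\eta)^\beta\ln(1/\tau)\rceil$ trials all fail with probability at most τ. Each trial costs $O(\Delta^2KN^2)$. ∎

### The proof of Theorem 2:

We construct a random heuristic for which $\mathbb E(1-\alpha)\le\delta/3$ and the algorithm succeeds with probability at most $\delta/3$. By Markov's inequality, some realization then has both required properties.

The heuristic has false trails that branch at rate about $\sigma^2/N$, which give the exponential factor. It also has concealed turnings, which give the factor $N^2$.

Choose constants in this order: κ large, a small, $\sigma_0$ large, c small. Until the last paragraph, $O(\cdot)$ depends only on m. Put

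$$\lambda=a\sigma^2,\qquad p=\lambda/N,\qquad q=\kappa/N,\qquad r=1-p-q.$$

We may assume $1\le\kappa\le\lambda\le aN$ and $p\le1/100$. Let $J\ge0$ be the largest integer with $m^J(J+1)^2\lambda\le aN$, and let $R=m^J$.

**1. The heuristic.** A *pattern* labels each edge as an arrow, a plain cut, or a hidden cut. A hidden cut has a distinguished endpoint, its *base*. Each node v is the tail of exactly one arrow. Following the arrows gives its *ray* $v^0=v,v^1,v^2,\dots$.

For a root o, the law $P_o$ generates a pattern outward from o. When a node v is reached, it chooses its arrow uniformly among its outward edges, unless it is already the tail of an arrow. Each other outward edge of v is independently

- an arrow into v, with probability r;
- a plain cut, with probability p;
- a hidden cut with base v, with probability q.

Read a path outward from o. Call an arrow *up* if it points toward o, and *down* otherwise. The labels form a Markov chain. After an up edge, the next is up, plain or hidden with probabilities $r,p,q$. After any other edge, the next is down with probability $1/m$, and those three probabilities are multiplied by $1-1/m$. The first edge follows the second rule, with $m+1$ in place of m.

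Draw the pattern from $P_g$. Let the height Z vanish at g, fall by one along each arrow, and be equal at the two ends of each cut.

A hidden cut with base y *covers* z if their rays first meet at $y^j=z^i$ and $m^j(i+1)\le R$. It then contributes $2j+1$ to z. Let $M(z)$ be the sum of all contributions. The definition gives three facts:

- Coverage and its contribution depend only on the labels between y and z.
- If z is covered, so is every node between y and z.
- A covered node is at distance less than R from y.

Define an integer function k by $k(g)=0$ and these rules:

- $k-Z-M$ is equal at the two ends of an arrow.
- k is equal at the two ends of a plain cut.
- At the base of a hidden cut, k is one greater than at the other end.

The heuristic is $h=k/\mu$, with μ defined next.

**2. Accuracy.** Fix $N\le n\le2N$ and consider the path from g to $X_n$. Let $a_l$ be the probability that its l-th edge is not up. Then $a_{l+1}\le a_l/2+2p$, so $a_l\le2^{-l}+4p$.

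Put $\xi_l=1-Z(X_l)+Z(X_{l-1})\in\{0,1,2\}$, which is zero exactly on up edges. The indicator of an up edge is a two-state chain with second eigenvalue $r/m\le1/2$, and it determines the law of the next label. Hence $\mathbb E\xi_l=1-\mu+O(2^{-l})$ for some $\mu\in[1/2,1]$, and $\operatorname{Cov}(\xi_l,\xi_{l+j})=O(a_l2^{-j})$. Therefore

$$\mathbb E(Z(X_n)-\mu n)^2=O(\lambda).\tag{4}$$

The *checkpoints* of the path are its two ends, the endpoints of its cuts, and the J nodes preceding the base of each of its hidden cuts. Call the path *tidy* if

(i) each hidden cut on it is immediately preceded by R up edges, and

(ii) no hidden cut off the path covers a checkpoint.

Condition (i) fails with probability at most $qR(1+\sum_{l\le2N}a_l)=O(\kappa a)$.

For (ii), condition on the labels of the path and fix a node z on it. Each node is the head of at most m arrows. So at most $\sum_{j\le J}(R/m^j)m^j=R(J+1)$ nodes y are placed so that a cut based at y would cover z. Given also the labels between y and z, each outward edge of y off the path is a hidden cut with probability at most q. Thus z is covered from off the path with probability at most $mqR(J+1)$. The expected number of checkpoints is $O(\lambda(J+1))$, so (ii) also fails with probability $O(\kappa a)$.

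On a tidy path, $M=1$ at the bases of its hidden cuts. At all other endpoints of its cuts, and at both ends of the path, $M=0$. The unit gained on reaching a base is lost on crossing the cut, so $k(X_n)=Z(X_n)$. By (4) and Chebyshev's inequality,

$$\Pr(|h(X_n)-n|>\sigma)=O(\kappa a).$$

This is at most $\delta/3$ when a is small.

**3. Erasing a hidden cut.** Fix the algorithm's coins, let T be its cost, and view the tree from s. The solution path $v_0=s,v_1,\dots,v_N=g$ is uniformly random. Let $v_{t-1}v_t$ be its hidden cut nearest to s.

Given the labels nearer g, each edge is a hidden cut with probability between $q/2$ and q. So, except with probability $O(\kappa a)+e^{-\kappa/6}$, all of the following hold: the path is tidy, $|h(s)-N|\le\sigma$, and $aN\le t\le N/2$. In that case write $x=v_{t-1}$ and $y=v_t$. Then $y^j=v_{t+j}$ for $j\le J$.

Form a new pattern ω as follows. Turn the $J+1$ edges from x to $v_{t+J}$ into arrows toward s. Redraw all labels beyond $v_{t+J}$ by the rule of $P_s$. A redrawn cut covers $v_{t+J}$ with probability at most $2mqR=O(\kappa a)$.

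Let $\mathcal E$ be the event that none of these exceptions occurs. By the choice of constants, $\Pr(\mathcal E)\ge1-\delta/6$.

Build $k_\omega$ from ω by the rules of part 1, normalized so that $k_\omega(s)=k(s)$. Call $y^J$ an *exit*. Also call z an exit if, in the original pattern, its ray first meets that of y at $y^j=z^i$ with $j<J$ and $m^j(i+1)>R$.

*Claim.* On $\mathcal E$, we have $k(z)=k_\omega(z)$ whenever the path from s to z contains no exit.

To see this, let $\Lambda=\{v_{t-1},\dots,v_{t+J}\}$. By tidiness, no original cut except xy covers a node of Λ. No cut of ω covers one either. If it did, it would cover the node of Λ nearest its base. It would do so either through unchanged labels or from the redrawn part, and both cases are excluded.

So outside the redrawn part, the cuts other than xy make the same total contribution $M'$ in both patterns, and $M'=0$ on Λ. The two functions therefore agree on the side of xy containing s. Both rise by one from x to y. If xy covers z, with parameters i and $j<J$, then

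$$k(z)-k(y)=(i-j)+(2j+1)-1+M'(z)=i+j+M'(z)=k_\omega(z)-k_\omega(y).$$

Across and beyond any cut leading away from such a node z, the increments are unchanged. This proves the claim.

Run the algorithm on $k_\omega/\mu$ with no goal present, once for each of the at most $2\sigma+1$ values of $k(s)$ allowed by $\mathcal E$. Let W be the set of all nodes visited in these runs. It depends only on ω, it is connected, and $|W|\le(2\sigma+1)(T+1)$. Let $n(v)$ count the nodes of W whose ω-ray contains v.

The goal lies at or beyond $y^J$, so a successful run visits an exit. By the claim, on $\mathcal E$ the first such exit belongs to W. This gives $n(v_{t+j})\ge R/m^j$ for some $j\le J$. Thus success on $\mathcal E$ implies

$$1\le\frac1R\sum_{j=0}^Jm^j\,n(v_{t+j}).\tag{5}$$

**4. The law of ω.** Fix t and a node u at distance $t+J$ from s. Condition on $v_{t+J}=u$, an event of probability at most $m^{-t-J}$. We compare $P_s$ with the law of ω on the event that edge t is the first hidden cut and the next J edges are arrows toward g. Given the labels between s and u, the other labels have the same conditional law in both. So it suffices to compare the labels on this segment.

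By the Markov chain of part 1, the probability of a label sequence is a product of:

- $r$, $1/m$, $p$ or $q$ for each up, down, plain or hidden edge;
- $1-1/m$ for each interior node whose arrow is off the segment;
- an initial factor, which is at most 1 under $P_g$ and equals $m/(m+1)$ under $P_s$.

The interior factors agree in the two products. Before x, an arrow toward g contributes the ratio $mr$, an arrow toward s contributes $1/(mr)$, and a plain cut contributes 1. The edge xy contributes $q/r$, and the next J edges contribute 1. With heights now computed in ω, where $Z(y)=Z(x)+1$, the density is at most

$$\tfrac32\,(q/r)(mr)^{Z(s)-Z(x)}\le2mq\,(mr)^{Z(s)-Z(y)}.\tag{6}$$

**5. Counting.** Multiply (5) by (6) and by $m^{-t-J}$, and sum over t and u. Only those u occur for which the last $J+1$ edges are arrows toward s in ω.

Fix y and j. A node v serves as $v_{t+j}$ for at most $m^{J-j}$ choices of u, and the numbers $n(v)$ of these nodes sum to at most $n(y)$. Hence

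$$\Pr(\mathcal E\text{ and success})\le\frac{2mq(J+1)}R\;\mathbb E_{P_s}\sum_yw(y)\,n(y),\qquad w(y)=m^{-t}(mr)^{Z(s)-Z(y)}.$$

The sum is over nodes y at distance $t\ge aN$ from s whose arrow points toward s.

Since $Z(s)-Z(y)\le t$, we have $w(y)\le r^t\le e^{-a\lambda}$. A given node of W is counted only by consecutive nodes y on its path toward s. Along these nodes, w falls by the factor $m^2r\ge2$ with each step away from s. Thus $\sum_yw(y)n(y)\le2e^{-a\lambda}|W|$.

Finally, $J=O(\ln N)$, and the maximality of J gives $R\ge aN/(m(J+2)^2\lambda)$. For $T\ge1$ we obtain

$$\Pr(\mathcal E\text{ and success})\le C\,\sigma^3e^{-a^2\sigma^2}\,T\,\ln^3N\big/N^2,$$

where C depends on m, κ and a. For the stated cost and small c this is at most $\delta/6$. ∎

### The proof of Theorem 3:

Assign to the nodes at level $\lfloor N/2\rfloor$ integers ℓ with $\lfloor N/2\rfloor<\ell<N$, as evenly as possible. Below a node assigned ℓ, choose one child of every node at level ℓ.

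From each chosen child grow a *decoy*. This is a subtree of depth $\ell-1$ whose nodes keep one child at even depths and all m children at odd depths. At depth j of a decoy set $h=\ell-1-j$. Elsewhere let h be exact.

This heuristic is admissible. Each value of ℓ is used on a fraction $O(1/N)$ of the tree, and a decoy occupies at most a fraction $m^{-j/2}$ of the depth-j descendants of its root. So h is wrong on a fraction $O(1/N)$ of each level.

With probability at least 1/2 the start is not at or below a chosen child. The solution path then shows the values $N,N-1,\dots,0$. So do the paths from s to at least $m^{\lfloor N/4\rfloor}$ leaves of a decoy.

Best-first search expands the nodes of two given paths in the order it would use if no other nodes existed. By symmetry, each of these leaves precedes the goal in that order with probability 1/2. Hence with probability at least 1/3, a quarter of them do. ∎

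### The proof of Theorem 4:

Let Δ be the degree, P the transition operator of the simple random walk, and $\Gamma=\sum_{n\ge0}P^n$ its Green function. Write $(x|y)_z=\frac12(d(x,z)+d(y,z)-d(x,y))$. We use the following facts, for which see [17]. All constants depend only on G.

- Hyperbolicity: $(x|y)_o\ge\min\{(x|z)_o,(z|y)_o\}-\delta_0$. Consequently z is within $(x|y)_z+C$ of every geodesic from x to y.
- Kesten's bound for non-amenable groups: $P^n(x,y)\le\theta^n$ for some $\theta<1$.
- Ancona's inequality: $\Gamma(x,y)\le C\,\Gamma(x,z)\Gamma(z,y)$ whenever z is on a geodesic from x to y.

For a function f, put $\bar f=N^{-1}\sum_{j<N}P^jf$. The variant uses constants L and η, fixed below. At x it examines $B(x,L)$ and stops if the goal is there. Otherwise it estimates $\bar h(y)$ for each y in the ball from $CN^3$ random walks, and accepts the node with the least estimate. It moves there with probability $1-\eta$, and otherwise to a uniform node of the ball. A trial has 8N moves and costs $O(N^5)$.

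**1. Geodesics.** The probability of hitting a finite set S from x is $\sum_{y\in S}\Gamma(x,y)\Pr_y(\text{no return to }S)$. Let S consist of the nodes y within distance n of x such that z is on a geodesic from x to y. By Ancona's inequality, the hitting probability from x is at most $C\Gamma(x,z)$ times that from z. So for the walk started at x,

$$\Pr\nolimits_x(z\text{ is on a geodesic from }x\text{ to }Y_n)\le C\,\Gamma(x,z).\tag{7}$$

If $(g|Y_n)_x\ge j$, then the j-th node of a geodesic from x to $Y_n$ is within $4\delta_0$ of the j-th node of a fixed geodesic from x to g. By (7) and Kesten's bound, this has probability $O(\theta^j)$. Thus $\mathbb E_x(g|Y_n)_x\le C_0$ for all x and n.

Now $|Y_n|=|x|+d(x,Y_n)-2(g|Y_n)_x$, and $\mathbb E_xd(x,Y_n)$ does not depend on x. Put $e(x)=h(x)-|x|$ and $u=\bar e$. It follows that $\bar h(x)-u(x)-|x|$ lies in an interval of length $2C_0$ that does not depend on x.

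Set $C_1=2C_0+3$ and $L=\lceil C_1+\delta_0\rceil+1$. Call a move from x to $y\in B(x,L)$ *forward* if $|y|\le|x|-L+C_1$.

**2. Bad nodes.** Let $D(x)=\sum_yP(x,y)(u(y)-u(x))^2$. Then

$$D=P(u^2)-u^2-2u(Pu-u),\qquad Pu-u=(P^Ne-e)/N.$$

By Jensen's inequality, $\mathbb Eu(Y_t)^2\le\sigma^2$. Telescoping and Cauchy–Schwarz give, for any positive integer A,

$$\sum_{t<AN}\mathbb ED(Y_t)\le(1+4A)\sigma^2.$$

Call z *rough* if $D(z)>1/(4L^2\Delta)$ or $\overline{e^2}(z)>N^2$. Call x *bad* if $B(x,L)$ contains a rough node.

Since $\mathbb E\,\overline{e^2}(Y_t)\le\sigma^2$, the walk spends expected time $O(A\sigma^2)$ at rough nodes before time AN. For a large constant A, Kesten's bound shows that afterwards it spends expected time at most 1 in $B(g,(9L+1)N)$. Across an edge, $\Gamma(g,\cdot)$ changes by a factor of at most Δ. Therefore

$$\sum_{x\text{ bad},\ |x|\le(8L+1)N}\Gamma(g,x)\le C\sigma^2.\tag{8}$$

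If x is not bad, then u varies by at most 1 on $B(x,L)$, and each sampled walk average has variance at most $4N^2$. By Chebyshev's inequality, all estimates are within 1 of their means with probability at least $1-1/(16N)$. In that case the accepted move is forward.

**3. The ideal walk.** At a node that is not bad, the ideal walk draws the accepted move as the algorithm does, conditioned on its being forward. At a bad node it accepts a fixed forward move. It makes random moves with probability η, and stops when $|x|\le L$.

Take $\eta=\Delta^{-3(L+1)}$. Then $|x|$ has bounded increments and drift at most $-1/2$. So the expected duration is at most 2N. By Azuma's inequality, the expected number of visits to any one level is $O(1)$.

Put $b(x)=(g|s)_x=|x|-(x|s)_g$, so that $b(s)=0$. Any move raises b by at most L. For a forward move from x to y, hyperbolicity at g gives

$$b(y)\le\max\{C_1/2,\ b(x)-L+C_1\}+\delta_0\le\max\{C_2,\ b(x)-1\},\qquad C_2=C_1/2+\delta_0.$$

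Suppose the walk visits x with $b(x)>C_2$, exactly n moves after b was last at most $C_2$. At least $(n+b(x)-C_2)/(L+1)$ of these n moves were random, and they began at a level within Ln of $|x|$. So the expected number of visits to x is at most

$$C\sum_{n\ge1}(2Ln+1)\,2^n\,\Delta^{-3(n+b(x)-C_2)}=O(\Delta^{-3b(x)}).$$

When $b(x)\le C_2$, the same estimate follows from the bound on visits to a level.

Now average over $s=Y_N$. By (7), $\Pr(b(x)\le i)=O(\Delta^{2i}\,\Gamma(g,x))$, so $\mathbb E\Delta^{-3b(x)}=O(\Gamma(g,x))$. By (8), the first 8N moves include an expected $O(\sigma^2)$ moves from bad nodes.

**4. Comparison.** Except for starts of total probability $\varepsilon/2$, the ideal walk has probability at least 1/2 of stopping within 8N moves, of which $O(\sigma^2/\varepsilon)$ are from bad nodes. At a bad node, each move of the algorithm has probability at least $\eta/|B(g,L)|$. Elsewhere it has at least $1-1/(16N)$ times its ideal probability. A trial therefore succeeds with probability $\exp(-O(\sigma^2/\varepsilon))$, and $\exp(O(\sigma^2/\varepsilon))$ trials reduce the failure probability to $\varepsilon/2$. ∎
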